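# Random ω-Automata Have an Informative Right Congruence and Are Learnable from Random Lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular ω-language has an informative right congruence if it can be recognized on the automaton of that congruence. Angluin and Fisman introduced these languages in the hope of obtaining efficient minimization and learning algorithms. They observed experimentally that random acceptors tend to be informative, and left the explanation open.

We show that the phenomenon needs very little randomness in the acceptance condition. For almost every transition function over three or more letters, *every* acceptance condition makes the right congruence on the recurrent states either trivial or fully informative. A parity condition can give the trivial case only if nearly all long lassos receive the same verdict. Uniformly random conditions of each of the five usual types give the informative case with high probability.

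As a consequence, for almost every transition function and every parity condition, the language of a recurrent state is learnable in polynomial time from uniformly random labeled lassos, without queries. Unless a constant hypothesis is already accurate, the learner recovers the automaton of the right congruence exactly.

## 1 Introduction

Deterministic ω-automata are a basic tool in the verification and synthesis of reactive systems. Unlike automata on finite words, they are not determined by the right congruence of their language. For instance, whether a word has infinitely many occurrences of $ab$ does not depend on any finite prefix. The congruence thus has one class, although an acceptor needs more than one state. Minimization of deterministic Büchi and parity acceptors is NP-complete [Sch10], and learning algorithms cannot count on separating states by suffixes.

Angluin and Fisman [AF18] singled out the classes $\mathbb{IB},\mathbb{IC},\mathbb{IP},\mathbb{IM},\mathbb{IT}$ of languages that have a Büchi, co-Büchi, parity, Muller or transition-table acceptor with one state per congruence class. They showed that the last three reach every level of the Wagner hierarchy. They also sampled small Muller acceptors over three letters and found most of them informative. This left two questions. How common is an informative right congruence? And does it lead to efficient learning?

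In the worst case, an informative right congruence does not make query learning easier [BL21]. We answer both questions when the transition function is random. The acceptance condition may be chosen by an adversary who has seen the transitions.

A random automaton has a unique closed strongly connected set of states, its *core*. We show that the following hold for a $1-o(1)$ fraction of the $n$-state automata over a fixed alphabet of at least three letters.

1. Under any acceptance condition, either all core states are equivalent or no two states are equivalent (Theorem 6).
2. Under any parity condition, either some word $v^\omega$ with $|v|=O(\log n)$ distinguishes two core states, or nearly all long periods receive the same verdict (Theorem 7). For uniformly random conditions, such a short $v$ exists with high probability (Theorem 8).
3. Under any parity condition, and from any initial state in the core, the language is learnable in polynomial time from uniformly random lassos of any length $m\ge n$, with error at most $2n^{-0.1}$. The hypothesis is a deterministic parity acceptor. In the first case of item 2, any error $\varepsilon>0$ can be attained and the transitions are recovered exactly (Theorem 12).

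Item 2 is the step specific to infinite words. Acceptance depends on the loop that a run eventually enters, and a long random word sends all states to the same state. The labels of long periods may therefore be far from constant and yet show no dependence on the state. We prove that such labels nevertheless force the existence of a short period that labels both an accepting loop and a rejecting loop.

Section 2 gives definitions and discusses earlier work. Section 3 studies two runs reading the same word. Section 4 treats arbitrary acceptance conditions, and Section 5 treats parity conditions and random conditions. Section 6 gives the learning algorithms, and Section 7 discusses the limits of the results.

## 2 Preliminaries

**Automata and acceptors.** Fix an alphabet $\Sigma$ of size $k\ge3$. An *automaton* has state set $Q=[1..n]$ and a transition function $\delta:Q\times\Sigma\to Q$. We write $qw$ for the state reached from $q$ on the word $w$. An *acceptor* also has an initial state and an acceptance condition. The condition assigns a *verdict*, accept or reject, to the set of transitions that a run takes infinitely often. We call this set the *loop* of the run.

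A parity condition is a coloring $\kappa$ of the states by positive integers. It accepts if the least color on the loop is odd. Büchi and co-Büchi conditions are special cases. A Muller condition lists the accepting sets of states, and a transition table lists the accepting sets of transitions.

**Right congruence.** For $L\subseteq\Sigma^\omega$, let $x\sim_Ly$ if $x\xi\in L\Leftrightarrow y\xi\in L$ for all $\xi\in\Sigma^\omega$. Following [AF18], the automaton on the classes of $\sim_L$ is the *rightcon automaton*. Two states are *equivalent* if the same ω-words are accepted from them.

An acceptor is *informative* if its reachable states are pairwise inequivalent, so that they form a copy of the rightcon automaton. Every deterministic acceptor for $L$ refines $\sim_L$. Hence the reachable part of an informative acceptor is minimal among deterministic acceptors of all types.

**Random automata.** A random automaton has its $kn$ transitions chosen independently and uniformly. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. We assume throughout that $n$ is sufficiently large, and make no attempt to optimize constants.

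Let $P_w$ be the 0/1 matrix of the map $q\mapsto qw$, acting on row vectors, and let $P=\frac1k\sum_{a\in\Sigma}P_a$. Multiplication by $P_w$ preserves the sum of a vector and does not increase its $\ell_1$-norm. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2$ for the two largest singular values. We use three known facts.

**Proposition 1.**

* (a) [Gru73] Whp there is a unique nonempty set $C\subseteq Q$ that is strongly connected and closed under transitions, and $|C|=\Omega(n)$. We call it the core.
* (b) [ABP20] Whp the stationary distribution $\pi$ of $P$ satisfies $\pi(q)\ge n^{-1.8}$ for all $q\in C$.
* (c) [CD17] The number of simple cycles outside $C$ is bounded in probability.

Part (b) follows from the estimate $\min_{q\in C}\pi(q)=n^{-(1+\eta_k)+o(1)}$ of [ABP20], in which $\eta_k<0.8$.

**Grammatical inference.** A *lasso* is a pair $(u,v)$ with $v$ nonempty, representing $uv^\omega$. We call $v$ its *period*. Let $\mathcal D_m$ be the uniform distribution on lassos with $|uv|=m$. Thus $|v|$ is uniform in $[1..m]$, and all letters are independent and uniform. A passive learner is given $n$ and independent samples from $\mathcal D_m$, each labeled by its verdict. Its error is measured under $\mathcal D_m$.

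Weak ω-languages are learnable in polynomial time from membership and equivalence queries [MP95]. Informative languages are identifiable in the limit with polynomial time and data [AFS20, BL21]. The latter results require a characteristic sample and give no guarantee for random examples.

For finite words, Trakhtenbrot and Barzdin [TB73] showed that a typical automaton is determined by the labels of all words of logarithmic length. The fraction of minimal DFAs was found in [BDS12]. Learning a random DFA from long uniform words was a well-known open problem [AEKR10, FR17]. It was solved with state information in [AC15], and recently by Cheng [Che26] from one label per word, for arbitrary accepting sets.

Our Section 3 and Propositions 5, 10 and 11 concern finite words, and they overlap in purpose with Cheng's work. We claim no novelty for learning random DFAs. We give full proofs because we need exact recovery, as well as estimates for runs that avoid an arbitrary set of states.

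## 3 Two runs on the same word

Let $\ell=\lceil c_0\ln n\rceil$, where the constant $c_0\ge1$ is fixed in Proposition 3, and put
$$T=10^4\ell,\qquad \rho=n^{0.001}.$$
There are only polynomially many words of length $O(T)$.

We often expose the transitions of a random automaton as runs need them, as in [BCS18, QS22]. A newly exposed transition is a *coincidence* if its target has already been seen. Starting states count as seen. The transitions that are not coincidences form a forest. If $O(\log n)$ steps are made in total, then for constant $j$ the probability of at least $j$ coincidences is $O((\log^2n/n)^j)$.

For an equivalence relation $\theta$ on $Q$, let $\operatorname{def}(\theta)$ be $n$ minus its number of classes.

**Proposition 2.** The following hold whp.

* (a) For every word $w$ with $|w|\le2T$ and every state $q$, at most $\rho$ states $p$ satisfy $pw=q$.
* (b) For all nonempty words $w,w'$ of length at most $2T$, there are states $p,p'$ with $pw=p'w'$ such that, before its last step, the run from $p'$ on $w'$ visits no state of the run from $p$ on $w$.
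* (c) Let $\theta\subseteq\theta'$ be equivalence relations such that $\theta$ is not the identity, $\theta'$ contains at most $n^{1.1}$ ordered pairs, and $p\,\theta\,q$ implies $pa\,\theta'\,qa$ for every letter $a$. Then $\operatorname{def}(\theta')>1.1\operatorname{def}(\theta)$.

*Proof.* (a) Fix a constant $j$. For the runs on $w$ from $j$ distinct states to end together, the exposed graph must become connected, which takes $j-1$ coincidences. So the expected number of pairs consisting of a word and a $j$-set that it collapses is $k^{2T+1}n\cdot O(\log^{2j}n)$. This is polynomial in $n$, with a degree independent of $j$. A violation of (a) produces at least $(\rho/j)^j$ such pairs. Take $j$ large and apply Markov's inequality.

(b) Fix $w,w'$ and let $h=\lceil n^{0.6}\rceil$. Run $w$ from $h$ states in turn, each unseen when its run starts. Each run is free of coincidences with conditional probability $1-o(1)$. Except with probability $e^{-\Omega(h)}$, at least $h/2$ runs are free of coincidences, and their end states are distinct.

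Now run $w'$ from $h$ unseen states in turn. Each such run has conditional probability at least $h/(4n)$ of making its first coincidence at its last step, on one of those end states. All of them fail with probability at most $e^{-h^2/(4n)}$. A union bound over $w,w'$ finishes the proof.

(c) Suppose $\theta$ has $u\ge2$ states in nonsingleton classes. There are at most $\binom nu u!\le n^u$ such relations. If $\operatorname{def}(\theta')\le1.1\operatorname{def}(\theta)$, then $\theta'$ arises from $\theta$ by at most $0.1u$ merges of classes. This leaves at most $n^{0.2u}$ choices for $\theta'$.

Let $n_i$ be the class sizes of $\theta'$. A letter sends a given set of $r\ge2$ states into a single class of $\theta'$ with probability
$$\sum_i(n_i/n)^r\le\Big(\sum_i(n_i/n)^2\Big)^{r/2}\le n^{-0.45r}.$$
These events are independent for different letters and different classes of $\theta$. Since $k\ge3$, a violation has probability at most $\sum_{u\ge2}n^{1.2u-1.35u}=o(1)$. ∎

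How much do two runs on the same random word remember about their starting states? Define a matrix $N$, indexed by $Q\times Q$, by
$$N\big((p,q),(p',q')\big)=\Pr_{a\in\Sigma}[\,pa=p'\ne q'=qa\,].$$
Then $N^t$ is given by the same formula with a uniform word of length $t$. Let $M=N^\ell$, let $\nu$ be the average of its rows, and let $R$ be the matrix whose rows all equal $\nu$.

**Proposition 3.** If $c_0$ is large enough, then whp $\|M-R\|_F\le n^{-0.4}$.

*Proof.* Take independent uniform states $p,q,p',q'$ and words $y,y'\in\Sigma^\ell$. With the automaton also random, put
$$A=\Pr[py=py'\ne qy=qy'],\qquad B=\Pr[py=p'y'\ne qy=q'y'].$$
Since $\|M-R\|_F^2=\|M\|_F^2-n^2\|\nu\|^2$, we have $\mathbb E\|M-R\|_F^2=n^2(A-B)$. By Markov's inequality, it suffices to show that $A-B=O(\ell^6/n^3)$. Let $I$ be the set of $t\in[1..\ell]$ such that $y$ and $y'$ agree in all positions after $t$.

To bound $A$ we may assume $p\ne q$. Number the runs $(p,y),(q,y),(p,y'),(q,y')$ from 1 to 4. In round $t$, reveal the $t$-th letters of both words and advance the four runs in order. Three or more coincidences occur with probability $O(\ell^6/n^3)$. Call a time *clean* if the runs occupy four distinct states, none of which has an exposed outgoing transition.

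*Reaching a clean time.* We claim that, except with probability $O(n^{-3})$, one of the following happens by round $\ell$:

* a third coincidence occurs;
* two runs reading the same word merge;
* a clean time occurs.

Suppose none has happened yet. The exposed graph then has no more edges than vertices, and at most four vertices of out-degree zero. So the sum of $\text{outdegree}-1$ over the other vertices is at most 4. As $k\ge3$, at most two states are *full*, meaning that all their transitions are exposed. No nonempty set of full states is closed, since a closed set of $s$ states has at least $3s-(s-1)\ge3$ coincidences.

Assume that no new coincidence occurs. By choosing its letters, we can then steer any one run to a state that is not full, and from there along an unexposed transition. This takes a bounded number of rounds, because the set of full states grows at most twice. From then on, that run ends every round at a state with no exposed outgoing transition. Do this for each of the four runs, and then give the two words different letters. The resulting time is clean, unless two runs reading the same word have merged.

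Thus, for some constant $r$, each block of $r$ rounds has conditional probability at least $k^{-2r}$ of producing a new coincidence, such a merge, or a clean time. Three successful blocks suffice, so the claim holds for large $c_0$.

*After a clean time.* Suppose the event defining $A$ holds, there is a clean time $\tau$, and there are at most two coincidences. After $\tau$, call a run *untouched* until it first traverses a coincidence. In each round, an untouched run moves to a state first seen in that round. The untouched portions of different runs are disjoint, so different runs are first touched by different transitions.

Runs 1 and 3 end together, so one of them is touched. The same holds for runs 2 and 4. As there are at most two coincidences, the other run of each pair remains untouched.

Let $t>\tau$ be the first time from which runs 1 and 3 stay together. In round $t$ they take different transitions into a state first seen in that round. Both transitions are therefore exposed in that round, and one is a coincidence. Define $t'$ likewise for runs 2 and 4. The two targets lie on different untouched runs, so the four transitions are distinct. Moreover $t,t'\in I$, since a later disagreement between $y$ and $y'$ would require a third coincidence.

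For fixed $y,y',t,t'$, these two equalities of targets have probability at most $n^{-2}$. A merge of two runs reading the same word excludes the event defining $A$. Hence
$$A\le \mathbb E|I|^2/n^2+O(\ell^6/n^3).$$

*The lower bound on $B$.* Now runs 3 and 4 start from $p'$ and $q'$. Fix $y,y'$ and $t,t'\in I$. Consider the event that the four starting states are distinct and there are exactly two coincidences: run 3 joins run 1 in round $t$, and run 4 joins run 2 in round $t'$. It has probability $(1-O(\ell^2/n))/n^2$ and implies the event defining $B$. These events are disjoint for different $(t,t')$. Hence $B\ge\mathbb E|I|^2/n^2-O(\ell^4/n^3)$. ∎

Call an automaton *typical* if it satisfies the conclusions of Propositions 1(a), 1(b), 2 and 3. A random automaton is typical whp. **From now on, except in Theorem 8 and Corollary 9, the automaton is fixed and typical.**

Parity conditions lead us to runs that avoid a set of states. For $S\subseteq Q$, let $K_S((p,q),(p',q'))$ be the probability, over a uniform $w\in\Sigma^T$, that $pw=p'\ne q'=qw$ and the run from $p$ avoids $S$, endpoints included. Write $K=K_\emptyset=N^T$. The next proposition says that these matrices have nearly rank one, for all small $S$ at once.

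**Proposition 4.** If $|S|\le n^{0.96}$, then for all row vectors $a,b$ and column vectors $f,g$,
$$\big|(aK_Sf)(bK_Sg)-(aK_Sg)(bK_Sf)\big|\le n^{-100}\|a\|\|b\|\|f\|\|g\|.\tag{1}$$
Moreover, $|P^T(p,q)-\pi(q)|\le n^{-99}$ for all states $p,q$.

*Proof.* The product $\sigma_1\sigma_2$ is the operator norm of the second exterior power. It is therefore submultiplicative, and (1) holds with $\sigma_1\sigma_2(K_S)$ in place of $n^{-100}$. Define $M_S$ as we defined $K_S$, but for words of length $\ell$. Then $K_S=M_S^{10^4}$, so it suffices to show $\sigma_1\sigma_2(M_S)\le n^{-0.01}$.

By Proposition 2(a), the entries of $\nu$ are at most $\rho^2/n^2$. They sum to at most 1, so $\|R\|_F\le\rho$.

Let $\Delta=M-M_S$, so that $0\le\Delta\le M$ entrywise. On each word of length $\ell$, the runs from at most $(\ell+1)|S|\rho$ states meet $S$. The entries of $\Delta$ thus sum to at most $n(\ell+1)|S|\rho$, and
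$$\|\Delta\|_F^2\le\langle\Delta,R\rangle+\langle\Delta,M-R\rangle\le(\ell+1)|S|\rho^3/n+n^{-0.4}\|\Delta\|_F.$$
This gives $\|\Delta\|_F\le n^{-0.018}$, and hence $\|M_S-R\|\le n^{-0.017}$. As $R$ has rank one, $\sigma_2(M_S)\le n^{-0.017}$ and $\sigma_1(M_S)\le2\rho$, as required.

For the last claim, let $U((p,q),p')$ be $n^{-1/2}$ if $p=p'$ and 0 otherwise, so that $\|U\|=1$. By Proposition 2(a), the matrix $U^\top MU$ lies entrywise between $(1-\rho/n)P^\ell$ and $P^\ell$. The matrix $P^\ell$ has row sums 1 and column sums at most $\rho$, so $\|P^\ell\|\le\sqrt\rho$. It follows that $P^\ell$ is within $2n^{-0.4}$ of the rank-one matrix $U^\top RU$.

Thus (1) also holds for $P^T$. Apply it with $a$ the indicator of $p$, $b=\pi$, $f$ the indicator of $q$, and $g$ the all-ones vector. ∎

## 4 Trivial or fully informative

Can the right congruence of a typical automaton be partly informative? We show that a single distinction between core states spreads to all pairs of states.

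**Proposition 5.** Let $F:Q\to\{0,1\}$ be nonconstant on the core, and view it as a column vector.

* (a) For every row vector $d$ with sum zero, and uniform $w\in\Sigma^T$,
$$\mathbb E\|dP_w\|^2\le2n^4\,\mathbb E(dP_wF)^2+n^{-95}\|d\|^2.$$
* (b) For all states $p\ne q$ there is a word $w$ with $|w|\le2T$ and $F(pw)\ne F(qw)$.

*Proof.* Let $b$ be the uniform distribution on $Q\times Q$, let $g$ be the indicator of the pairs of distinct states, and let $f(p,q)=(F(p)-F(q))^2$. Then $\|b\|\|f\|\|g\|\le n$.

We first show that $bKf\ge n^{-4}$. By Proposition 2(b), any two images $Qw$ and $Qw'$ with $|w|=|w'|=T$ intersect. So $F$ cannot be identically 0 on one image and identically 1 on another. By symmetry, assume that it is identically 1 on none. A core state $z$ with $F(z)=1$ belongs to $Qw$ with probability at least $\pi(z)\ge n^{-2}$, by stationarity. For each such $w$, at least one of the $n^2$ pairs has $F(pw)\ne F(qw)$. This proves the bound.

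(a) Put $a(p,q)=-d(p)d(q)$, so that $\|a\|=\|d\|^2$. Because $d$ has sum zero,
$$aKg=\mathbb E\|dP_w\|^2,\qquad aKf=2\,\mathbb E(dP_wF)^2.$$
Now apply (1), using $bKg\le1$ and $bKf\ge n^{-4}$.

(b) Let $\theta_i$ relate $p$ and $q$ if $F(pw)=F(qw)$ for all words $w$ of length at most $i$. Each word of length $T$ merges at most $n\rho$ ordered pairs. So all but $2n\rho$ pairs have an indicator vector $a$ with $aKg\ge1/2$. For those pairs, (1) gives $aKf>0$. Hence $\theta_T$ contains at most $2n\rho\le n^{1.1}$ pairs.

If $\theta_{2T}$ were not the identity, Proposition 2(c) would apply to $\theta_{i+1}\subseteq\theta_i$ for every $i\in[T..2T-1]$. This would give $\operatorname{def}(\theta_T)>1.1^T>n$, which is impossible. ∎

**Theorem 6.** Equip a typical automaton with any acceptance condition. Exactly one of the following holds.

1. All core states are equivalent. Every initial state in the core then gives a trivial right congruence.
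2. No two states are equivalent. Every initial state then gives an informative acceptor.

*Proof.* Suppose an ω-word $\xi$ distinguishes two core states. Let $F(q)$ indicate whether $\xi$ is accepted from $q$. By Proposition 5(b), any two states are distinguished by a word of the form $w\xi$. ∎

The first case is not confined to the empty and universal languages. On any automaton, a transition table can express that a given letter occurs infinitely often.

## 5 Conditions that give an informative right congruence

We now ask which conditions fall into the second case. A period $v$ *splits* if $v^\omega$ is accepted from one core state and rejected from another. It is *short* if $|v|\le2T$. By Theorem 6, one splitting period makes the acceptor informative.

The *default verdict* of a parity condition is the verdict given by the least color in the core.

**Theorem 7.** Equip a typical automaton with any parity condition. Suppose that, for some $s\ge n^{0.9}$, at least a $1/n$ fraction of the words $v\in\Sigma^s$ are such that $v^\omega$ receives the nondefault verdict from some core state. Then some short period splits. In particular, the acceptor is informative.

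*Proof.* Let $z$ be a core state of least color. By the pigeonhole principle, there is a core state $e$, with color of the other parity, that has the following property. For at least an $n^{-2}$ fraction of $v\in\Sigma^s$, some run on $v^\omega$ in the core has $e$ as a state of least color on its loop. Put
$$S=\{q\in C:\kappa(q)<\kappa(e)\}.$$
Then $z\in S$, and these runs eventually avoid $S$.

*The set $S$ is small.* By Proposition 4, from any state a block of $T$ random letters ends in $S$ with probability at least $\pi(S)/2$. A union bound over the starting states gives
$$n^{-2}\le n\exp\big(-\pi(S)\lfloor s/T\rfloor/2\big).$$
Thus $s\,\pi(S)=O(\log^2n)$. Since $\pi(S)\ge|S|n^{-1.8}$ and $S$ is nonempty, we obtain both $|S|\le n^{0.96}$ and $s\le n^2$.

*Two well-connected pairs.* For a pair of states $\gamma$, let $\operatorname{in}(\gamma)$ and $\operatorname{out}(\gamma)$ be the sums of its column and its row in $K_S$. Take independent uniform $x,y\in\Sigma^T$. Then $\operatorname{in}(\gamma)\operatorname{out}(\gamma)$ is the expected number of pairs $(p,q)$ such that
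$$(px,qx)=\gamma,\qquad pxy\ne qxy,\qquad\text{and the run from $p$ on $xy$ avoids $S$.}$$

There are $s\le n^2$ positions in the period. So for one fixed position and at least an $n^{-4}$ fraction of the words $v$, some run visits $e$ infinitely often at that position and eventually avoids $S$. As $2T\le s$, the $T$ letters before that position and the $T$ letters after it, read cyclically, form a uniform word $xy$.

Hence, with probability at least $n^{-4}$, some state $p$ has $px=e$ and a run on $xy$ that avoids $S$. By Proposition 2(a), some state $q$ has $qxy\ne pxy$. Therefore some pair $\gamma_1$ with first component $e$ satisfies
$$\operatorname{in}(\gamma_1)\operatorname{out}(\gamma_1)\ge n^{-5}.$$

Next, with probability at least $\pi(z)\ge n^{-2}$, some state $q$ has $qx=z$. By Proposition 2(a), at most $(2T+1)|S|\rho+\rho<n$ states $p$ have a run on $xy$ that meets $S$ or merges with the run from $q$. Therefore some pair $\gamma_2$ with second component $z$ satisfies
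$$\operatorname{in}(\gamma_2)\operatorname{out}(\gamma_2)\ge n^{-3}.$$

Always $\operatorname{out}\le1$ and $\operatorname{in}\le n^2$. So both pairs have $\operatorname{in}(\gamma_i)\ge n^{-5}$ and $\operatorname{out}(\gamma_i)\ge n^{-7}$.

*Closing both loops.* Apply (1) with $a$ the indicator of $\gamma_1$, $f$ the indicator of $\gamma_2$, and $b,g$ all-ones vectors. This gives
$$K_S(\gamma_1,\gamma_2)\,(bK_Sg)\ge\operatorname{out}(\gamma_1)\operatorname{in}(\gamma_2)-n^{-98}>0.$$
Likewise $K_S(\gamma_2,\gamma_1)>0$. So some word $v$ of length $2T$ leads from $\gamma_1$ through $\gamma_2$ and back to $\gamma_1$, with the first component avoiding $S$.

On $v^\omega$, the first component loops through $e$ and avoids $S$, so it receives the nondefault verdict. The second component loops through $z$, so it receives the default verdict. Both loops lie in the core, because the core is closed. Thus $v$ splits. ∎

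The hypothesis of Theorem 7 is not necessary. A random Büchi condition accepts nearly all long lassos, and yet it is informative, because of its short loops.

By a *random condition* we mean any one of the following, chosen independently of the transitions:

* a uniformly random Büchi or co-Büchi set;
* a uniformly random coloring $Q\to[1..c]$, for any $c=c(n)\ge2$;
* a uniformly random Muller table or transition table.

**Theorem 8.** For a random automaton with a random condition, whp some short period splits.

*Proof.* Fix a prime $t$. In each model, vertex-disjoint simple cycles of length $t$ receive independent verdicts. Let $p_+$ and $p_-$ be the probabilities of acceptance and rejection of such a cycle.

Both are at least $2^{-t-1}$. This is immediate except for colorings. There, the probability that the least of $t$ colors equals $i$ decreases with $i$. So the least color is odd with probability at least $1/2$, and even with probability at least $\frac12(1-1/c)^t$.

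Choose one word from each of the $(k^t-k)/t$ rotation classes of nonconstant words of length $t$. For each chosen $v$, let $Z_v^+$ and $Z_v^-$ count the accepting and the rejecting simple cycles labeled $v$.

Consider the joint factorial moments of these counts. For any fixed sequence of chosen labels, the expected number of tuples of vertex-disjoint cycles with those labels tends to 1. Tuples of distinct cycles that overlap contribute $O(1/n)$, since their union has more edges than vertices. So, along any subsequence on which $p_+$ converges, the counts converge to independent Poisson variables with means $p_+$ and $p_-$.

In the limit, each chosen word independently has both an accepting and a rejecting cycle with probability
$$(1-e^{-p_+})(1-e^{-p_-})\ge2^{-t-4}.$$
The number of such words is thus binomial with mean at least $(k^t-k)2^{-t-4}/t$, which tends to infinity with $t$.

Such a word splits unless one of its cycles lies outside the core. By Proposition 1(c), the number of words lost in this way is bounded in probability, uniformly in $t$. Let $n\to\infty$ and then $t\to\infty$. ∎

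**Corollary 9.** A uniformly random Büchi, co-Büchi, parity, Muller or transition-table acceptor is informative whp, for every choice of initial state. In particular, whp it is minimized by deleting its unreachable states.

Some restriction on the alphabet is to be expected. Two states with identical successors are equivalent under every condition, and the expected number of such pairs is $\binom n2n^{-k}$. For $k=2$ this does not tend to zero. The same obstruction governs the minimality of DFAs [BDS12].

## 6 Learning from random lassos

A splitting period $v$ gives a labeling $F$ of the states, where $F(q)$ indicates whether $v^\omega$ is accepted from $q$. Random lassos with this period have long prefixes, so they do not reveal $F$ at any state that we can name. They do reveal the averages
$$H(w)=\pi P_wF$$
for words $w$ of logarithmic length. We recover the automaton from these averages by simulating the effect of a synchronizing word.

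Representing distributions on states as combinations of short histories is the idea behind spectral learning [HKZ12]. Keeping the coefficients bounded by solving a convex program at each step is in the spirit of [LM25].

Put $X=\Sigma^{T+1}$ and $\mu_x=\pi P_x$. For $\alpha\in\mathbb R^X$, write $\mu(\alpha)=\sum_x\alpha_x\mu_x$.

**Proposition 10.**

* (a) Any two states are merged by a uniform $x\in X$ with probability at least $n^{-2}/2$.
* (b) Every vector $d$ supported on the core equals $\mu(\alpha)$ for some $\alpha$ with $\|\alpha\|_1\le n^2\|d\|$.

*Proof.* Let $b$ and $g$ be as in the proof of Proposition 5. By Proposition 2(b) with $w=w'$, every word of $X$ merges some pair exactly at its last letter. Hence $bKNg\le bKg-n^{-2}$. Also $1/2\le bKg\le1$, by Proposition 2(a). For any probability distribution $a$ on pairs, (1) now gives
$$aKNg\le(1-n^{-2})\,aKg+n^{-98}.\tag{2}$$
Taking $a$ to be a point mass proves (a).

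For (b), let $a=\pi\otimes\pi$. Since $|C|>\rho$, no word of length $T$ merges the whole core, so $aKg\ge n^{-2}$. Take a unit column vector $h$ supported on the core. Put $f(p,q)=\frac12(h(p)-h(q))^2$, so that $0\le f\le1$, and put $V=\sum_q\pi(q)h(q)^2\ge n^{-1.8}$. By stationarity, for a uniform word $w$ of any length $t$,
$$\mathbb E(\pi P_wh)^2=V-aN^tf.$$
In particular, $aKf\le V$.

Apply (1) to the rows $a,aN$ and the columns $f,g$. Since $NK=KN$, inequality (2) gives
$$aN^{T+1}f\le\frac{(aKf)(aKNg)+n^{-98}}{aKg}\le(1-n^{-2})V+2n^{-96}.$$
Thus $\mathbb E(\mu_xh)^2\ge n^{-4}$. So all eigenvalues of the $C\times C$ matrix $G=\mathbb E\,\mu_x^\top\mu_x$ are at least $n^{-4}$.

Take $\alpha_x=dG^{-1}\mu_x^\top/|X|$. Then $\mu(\alpha)=d$, and by the Cauchy–Schwarz inequality, $\|\alpha\|_1^2\le dG^{-1}d^\top\le n^4\|d\|^2$. ∎

**Proposition 11.** Let $F:Q\to\{0,1\}$ be nonconstant on the core. Suppose we are given estimates $\hat H(w)$ within $n^{-23}$ of $H(w)$ for all $|w|\le6T$. Then a randomized polynomial-time algorithm finds the core automaton, up to isomorphism, with probability at least $1-n^{-3}$.

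*Proof.* Let $r=n^3$ and $\eta=n^{-20}$. Let $\alpha^0$ be the uniform distribution on $X$, so that $\mu(\alpha^0)=\pi$. For $i=1,\dots,r$, draw a uniform $w_i\in X$ and find $\alpha^i$ by linear programming, subject to
$$\sum_x\alpha^i_x=1,\qquad\|\alpha^i\|_1\le2n^2,$$
$$\Big|\sum_x\alpha^i_x\hat H(xy)-\sum_x\alpha^{i-1}_x\hat H(xw_iy)\Big|\le\eta\quad\text{for all }y\in\Sigma^T.$$
The sum involving $\alpha^{i-1}$ is first rounded to a multiple of $n^{-23}$, so each program has polynomial size. Estimation and rounding together change the expression inside the absolute value by at most $\eta$.

Put $d_i=\mu(\alpha^{i-1})P_{w_i}$. This vector has sum 1 and is supported on the core. We claim that, except with probability $n^{-4}$, all the programs are feasible and
$$\|d_i-\pi P_{w_1\cdots w_i}\|_1\le(i-1)n^{-10}\quad\text{for all }i\le r.\tag{3}$$

Inequality (3) holds for $i=1$. Suppose it holds for $i$. Then $\|d_i\|\le2$, so the representation of $d_i$ from Proposition 10(b) is a feasible solution.

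For whichever solution is chosen, put $e_i=\mu(\alpha^i)-d_i$. This vector has sum zero and norm at most $3n^2$. It also satisfies $|e_iP_yF|\le2\eta$ for all $y\in\Sigma^T$. By Proposition 5(a), $\mathbb E\|e_iP_w\|^2\le9n^{-36}$ for uniform $w\in\Sigma^T$.

The word $w_{i+1}$ is independent of $e_i$, and its last letter does not increase the $\ell_1$-norm. Hence $\mathbb E\|e_iP_{w_{i+1}}\|_1\le n^{-17}$, and this norm exceeds $n^{-10}$ with probability at most $n^{-7}$. Since
$$d_{i+1}=d_iP_{w_{i+1}}+e_iP_{w_{i+1}},$$
the claim follows by induction and a union bound.

By Proposition 10(a), except with probability $n^2e^{-n/2}$, the word $w_1\cdots w_r$ sends all states to a single core state $q$. By (3), $d_r$ is then within $n^{-7}$ of the point mass at $q$ in $\ell_1$-norm. So for every word $z$ with $|z|\le3T+1$, rounding $\sum_x\alpha^{r-1}_x\hat H(xw_rz)$ to the nearest integer gives $F(qz)$.

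We finish as in [TB73]. By Proposition 4, every core state is $qz$ for some $z\in\Sigma^T$. By Proposition 5(b), for $|z|\le T+1$ the list $(F(qzy))_{|y|\le2T}$ identifies the state $qz$. Take the distinct lists with $|z|=T$ as states, and let a letter $a$ lead from the list of $z$ to the list of $za$. ∎

We can now prove the main result.

**Theorem 12.** There is an algorithm with the following guarantee for every typical automaton, every initial state in its core, every parity condition, every $m\ge n$ and every $\varepsilon>0$.

Given labeled samples from $\mathcal D_m$, it runs in time polynomial in $n$, $m$ and $1/\varepsilon$. With probability at least $1-1/n$, it outputs a deterministic parity acceptor such that:

1. if some short period splits, its automaton is the rightcon automaton of the target language, and its error is at most $\varepsilon$;
2. otherwise it has one state, and its error is at most $n^{0.9}/m+1/n\le2n^{-0.1}$.

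*Proof.* For each short period $v$, let $F_v(q)$ indicate whether $v^\omega$ is accepted from $q$, and let $H_v(w)=\pi P_wF_v$.

For $|w|\le6T$, consider the samples whose period is $v$ and whose prefix ends in $w$. This event has probability at least $k^{-8T}/m$. Conditioned on it, at least $T$ uniform letters precede $w$. By Proposition 4, the expected label is therefore within $n^{-98}$ of $H_v(w)$. By Hoeffding's inequality, polynomially many samples give all these values to accuracy $n^{-23}$, except with probability $n^{-2}$.

At the empty word, $H_v$ equals $\pi F_v$. This lies in $[n^{-2},1-n^{-2}]$ if $v$ splits, and is 0 or 1 otherwise. So the learner can determine which short periods split.

*Suppose none splits.* By Theorem 7, for each period length $s\ge n^{0.9}$ the nondefault verdict has probability below $1/n$. Shorter periods have total probability at most $n^{0.9}/m$. The learner outputs the majority verdict of $n$ fresh samples. This is the default verdict, except with exponentially small probability.

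*Suppose $v$ splits.* Apply Proposition 11 to $F_v$ to obtain the core. By Theorem 6, the core is the rightcon automaton. It remains to find an initial state and a coloring.

Draw $O(n\log n/\varepsilon)$ fresh samples. For each candidate initial state, compute the loops of these samples and color the states greedily, as for decision lists [Riv87]; see also [BL21]. While samples remain, do the following.

* Choose a state that lies on some remaining loop, such that all remaining samples whose loops contain it have the same label. If there is none, abandon this candidate.
* Give it the least color of the matching parity that exceeds all colors used so far.
* Discard the samples whose loops contain it.

Give any leftover states the color $2n+1$. If the procedure finishes, the acceptor agrees with all the samples. For the true initial state it does finish, because a state of least true color on the remaining loops always qualifies.

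There are at most $n(2n+1)^n$ possible outputs on the recovered automaton. The probability that one of them has error above $\varepsilon$ and agrees with $j$ samples is at most $n(2n+1)^ne^{-\varepsilon j}$. This is below $n^{-2}$ for suitable $j=O(n\log n/\varepsilon)$. ∎

By Theorem 8, random Büchi, co-Büchi and parity conditions fall into case 1 whp. If queries are available, the same acceptors can be identified exactly.

**Corollary 13.** Consider the parity acceptors that have a typical automaton, an initial state in the core, and a short splitting period. Given $n$, they are exactly learnable in deterministic polynomial time from membership and equivalence queries. Every hypothesis is a deterministic parity acceptor with the minimum number of states for the target language.

*Proof.* Query $zv^\omega$ for all short $v$ and all $|z|\le3T+1$. The answers for $|z|=T$ reveal a splitting period. The last paragraph of the proof of Proposition 11 then gives the automaton and its initial state.

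We learn the colors by the level method for decision lists [HSW90]. A *rule* is a pair consisting of a state and a verdict. Initially all rules have level 1. Order the rules by level, breaking ties in a fixed way, and let the first rule whose state lies on the loop decide. This is a parity condition. On a counterexample, increase the level of the deciding rule by one.

List the states $q_1,q_2,\dots$ in order of true color, and let $r_i$ be the correct rule for $q_i$. We claim that $r_i$ always has level at most $i$. If $r_i$ decides wrongly, then the loop contains some $q_j$ with $j<i$. The level of $r_i$ is then at most that of $r_j$, and hence at most $i-1$ before the increase. This proves the claim.

So every deciding rule has level at most $n$. As there are at most $2n$ rules, there are at most $2n^2$ counterexamples. ∎

## 7 Discussion

We have shown that informative right congruences are the rule among random ω-automata. On a typical automaton, no acceptance condition gives a partly informative congruence on the core. A parity condition that separates a noticeable fraction of long lassos from the rest gives a fully informative one, with witnesses of logarithmic length. Those witnesses allow the rightcon automaton to be recovered from random examples in polynomial time.

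These are average-case results in the transition function. They do not settle the worst-case query learnability of $\mathbb{IP}$, and the polynomials have very large degree. Theorem 12 assumes an initial state in the core and uses the short periods that $\mathcal D_m$ supplies. When no short period splits, its error bound cannot be lowered by taking more samples. Finally, the experiment of [AF18] used Muller tables with just two accepting sets. Theorem 6 applies to those tables, but Theorem 8 does not.

It would be interesting to know whether passive learning remains possible when all periods have one fixed large length, and whether Theorem 7 has a counterpart for Rabin and Streett conditions.
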